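\documentclass[11pt,oneside,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,makecell}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=purple,citecolor=purple]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\done}{\mathsf{d}_1}
\newcommand{\dtwo}{\mathsf{d}_2}
\newcommand{\Lip}{\mathrm{Lip}_\sigma}
\newcommand{\lay}[1]{^{(#1)}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf\large A SHORT PROOF OF FINITE-DIMENSIONAL GAUSSIAN APPROXIMATION FOR DEEP NEURAL NETWORKS WITH GENERAL WEIGHTS}
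\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balasubramanian and Ross bounded the Wasserstein-$1$ distance between the finite-dimensional distributions of a deep neural network, with Lipschitz activation and independent non-Gaussian weights, and those of its Gaussian limit. We give a short, self-contained proof of their theorem. It compares whole layers, and consists of a linear recursion, one Gaussian interpolation, and a dimension-free smoothing inequality. It needs fewer moments than the original, and likewise puts no condition on the limiting covariance or on the relative sizes of the widths. It also improves the rate: for fixed variance parameters and hidden widths proportional to $n$, the error is $O(n^{-1/4})$ at every depth.
\end{abstract}

\section{Introduction}

Fix a depth $L\geq2$, an input dimension $n_0$, an output dimension $n_L$, and an \emph{activation function} $\sigma:\R\to\R$, which acts on vectors and matrices entry by entry. Given \emph{hidden widths} $n_1,\dots,n_{L-1}$ and \emph{weight} matrices $W\lay{\ell}\in\R^{n_{\ell+1}\times n_\ell}$, the layers $F\lay{\ell}:\R^{n_0}\to\R^{n_\ell}$ of a fully connected network are
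\begin{equation}\label{eq:net}
F\lay{1}(x)=W\lay{0}x,\qquad F\lay{\ell+1}(x)=W\lay{\ell}\sigma\bigl(F\lay{\ell}(x)\bigr),\quad \ell=1,\dots,L-1.
\end{equation}
If the weights are independent, centered and suitably scaled, the output $F\lay{L}$ becomes Gaussian as the hidden widths grow. This goes back to \citet{neal} for one hidden layer, and to \citet{lee} and \citet{matthews} for deep networks. Weights are often initialized from uniform or discrete laws, so it matters that the phenomenon does not require them to be Gaussian. This was proved by \citet{hanin}.

Table~\ref{tab:rates} lists the quantitative results closest to this note; see \citet{celli} for a broader review. For Gaussian weights, \citet{basteri} obtained Wasserstein-$2$ bounds by a short induction over the layers. For general weights, \citet{bgrs} gave bounds at the level of processes. For finite-dimensional distributions (FDDs), \citet{br} proved a Wasserstein-$1$ bound that covers every Lipschitz activation, does not involve the spectrum of the limiting covariance, and tends to zero however the widths diverge. Their theorem is our subject.

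Two later papers reach the rate $n^{-1/2}$ under other hypotheses. \citet{celli} assumes Gaussian biases and a number of moments exponential in the depth, together with non-degeneracy conditions when there are several inputs. \citet{gkr} use a Lindeberg argument to reduce to known results for Gaussian weights, and need a bounded smooth activation, a Gaussian first layer and invertible covariances. Neither result contains the theorem of \citet{br}, for which we know of no proof other than the original.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{|c|c|c|c|c|}\hline
Source & Weights & Activation & Metric & Rate\\ \hline
\citet{basteri} & Gaussian & Lipschitz & $W_2$ & $n^{-1/2}$\\ \hline
\citet{br} & $2p>4$ moments & Lipschitz & $W_1$ & \makecell{slower than\\ $n^{-6^{-(L-1)}}$ if $L>2$}\\ \hline
\citet{celli}$^*$ & \makecell{exponentially many\\ moments in $L$} & Lipschitz & \makecell{$W_1$ (one input),\\ convex} & $n^{-1/2}$\\ \hline
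\citet{gkr}$^*$ & \makecell{$3$ moments,\\ $W\lay{0}$ Gaussian} & $C_b^3$ & $W_1$, TV & $n^{-1/2}$\\ \hline
Theorem~\ref{thm:main} & \makecell{$3$ moments,\\ $4$ for $W\lay{0}$} & Lipschitz & $W_1$ & $n^{-1/4}$\\ \hline
\end{tabular}
\caption{Rates for hidden widths proportional to $n$. The starred rates assume Gaussian biases and a non-degenerate limit.}
\label{tab:rates}
\end{table}

\subsection{Main result}

Throughout, $\sigma$ is Lipschitz with constant $\Lip$, and the weights $W_{ij}\lay{\ell}$ are centered and independent over $i,j,\ell$, with
\begin{equation}\label{eq:var}
\operatorname{Var}\bigl(W_{ij}\lay{\ell}\bigr)=c_w\lay{\ell}/n_\ell
\end{equation}
for constants $c_w\lay{\ell}>0$. The limiting fields start from $G\lay{1}=F\lay{1}$, which need not be Gaussian. For $\ell\geq1$, the field $G\lay{\ell+1}$ has $n_{\ell+1}$ independent centered Gaussian coordinates, each with covariance
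\begin{equation}\label{eq:cov}
\E\bigl[G_i\lay{\ell+1}(x)\,G_i\lay{\ell+1}(y)\bigr]=c_w\lay{\ell}\,\E\bigl[\sigma(G_1\lay{\ell}(x))\,\sigma(G_1\lay{\ell}(y))\bigr].
\end{equation}
For inputs $\chi=(x_1,\dots,x_s)$, let $F\lay{\ell}(\chi)$ be the $n_\ell\times s$ matrix with columns $F\lay{\ell}(x_a)$, and define $G\lay{\ell}(\chi)$ in the same way. We write $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product, taken entrywise for matrices. The Wasserstein-$1$ distance is
\[
\done(X,X'):=\sup_\zeta\,\bigl|\E\zeta(X)-\E\zeta(X')\bigr|,
\]
where $\zeta$ ranges over the functions that are $1$-Lipschitz for $\norm{\cdot}$.

\begin{theorem}\label{thm:main}
In the setting above, suppose that the rows of $W\lay{0}$ are identically distributed, and that
\[
\E|W_{ij}\lay{0}|^4\leq c_4\lay{0}n_0^{-2},\qquad \E|W_{ij}\lay{\ell}|^3\leq c_3\lay{\ell}n_\ell^{-3/2},\quad \ell=1,\dots,L-1.
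\]
Then, for all $n_1,\dots,n_L\geq1$,
\begin{equation}\label{eq:main}
\done\bigl(F\lay{L}(\chi),G\lay{L}(\chi)\bigr)\leq K\sqrt{n_L}\,\sum_{m=1}^{L-1}\min\Bigl\{n_m^{-1/6},\,\bigl(c_w\lay{m}n_m\bigr)^{-1/4}\Bigr\},
\end{equation}
where $K$ depends only on $L$, $s$, $\Lip$, $|\sigma(0)|$, $\sum_a\norm{x_a}_1$, and $c_4\lay{0},c_3\lay{1},\dots,c_3\lay{L-1}$.
\end{theorem}

Theorem~1.1 of \citet{br} is the first assertion of the following corollary.

\begin{corollary}\label{cor:br}
Suppose that each $W\lay{\ell}$ has identically distributed rows, that $\E|W_{ij}\lay{\ell}|^{2p}\leq c_{2p}\lay{\ell}n_\ell^{-p}$ for some $p>2$ and $\ell=0,\dots,L-2$, and that $\E|W_{ij}\lay{L-1}|^3\leq c_3\lay{L-1}n_{L-1}^{-3/2}$. Then, for all hidden widths,
\begin{equation}\label{eq:br}
\done\bigl(F\lay{L}(\chi),G\lay{L}(\chi)\bigr)\leq \mathtt{C}R,\qquad R:=n_L^{1/3}\sum_{m=1}^{L-1}n_m^{-\frac16\left(\frac{p-2}{3(2p-1)}\right)^{L-m-1}},
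\end{equation}
with $\mathtt{C}=Kn_L^{1/6}$, where $K$ depends only on $\sigma$, $p$, $L$, $\chi$, the $c_{2p}\lay{\ell}$ and $c_3\lay{L-1}$. Whenever $R\leq1$, one may instead take $\mathtt{C}=K\max_m(c_w\lay{m})^{-1/4}$, which does not depend on $n_L$.
\end{corollary}

\begin{proof}
By Jensen's inequality, Theorem~\ref{thm:main} applies with $c_4\lay{0}=(c_{2p}\lay{0})^{2/p}$ and $c_3\lay{\ell}=(c_{2p}\lay{\ell})^{3/(2p)}$ for $1\leq\ell\leq L-2$. Put $r_m=n_L^{1/3}n_m^{-1/6}$, so that $\sum_m r_m\leq R$. The first assertion follows from $\sqrt{n_L}\,n_m^{-1/6}=n_L^{1/6}r_m$. The second follows from $\sqrt{n_L}\,n_m^{-1/4}=r_m^{3/2}$, which is at most $r_m$ when $R\leq1$.
\end{proof}

\begin{remark}\label{rem:sharp}
\citet{br} fix $n_L$ at the outset, and do not list it among the parameters of $\mathtt{C}$. Their statement cannot be read as uniform in $n_L$, because the factor $n_L^{1/6}$ above is necessary. (Their proof absorbs a factor $n_L^{1/3}$ into $\mathtt{C}$ at its last smoothing step.)

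To see this, take $L=2$, $n_0=s=1$, $x_1=1$ and $\sigma(u)=u$, and put $\delta=n_1^{-1/6}$. Let the entries of $W\lay{0}$ be uniform signs. Let those of $W\lay{1}$ equal $\pm\delta$ with probability $1/(2n_1)$ each, and zero otherwise. The hypotheses hold with $c_{2p}\lay{0}=c_3\lay{1}=1$. Here $F\lay{2}(\chi)\in\delta\Z^{n_2}$, while $G\lay{2}(\chi)\sim N(0,\delta^2I)$. Testing against $\zeta(u)=n_2^{-1/2}\sum_i\operatorname{dist}(u_i,\delta\Z)$ gives
\[
\done\bigl(F\lay{2}(\chi),G\lay{2}(\chi)\bigr)\geq\kappa\sqrt{n_2}\,n_1^{-1/6}=\kappa\,n_2^{1/6}R,
\]
where $\kappa>0$ is the mean distance of a standard normal variable from $\Z$. In particular, for $L=2$ the bound \eqref{eq:main} is attained, up to a constant, for every $n_1$ and $n_2$.
\end{remark}

\begin{remark}
The original proof follows two neurons at a time. It passes through a layer with Gaussian weights, and must then show that the empirical covariance of the \emph{dependent} rows of $\sigma(F\lay{\ell}(\chi))$ concentrates. This takes a truncation argument, high moments of the finite network, and a covariance estimate between neurons \citep[Lemmas~2.6--2.8]{br}, and it leads to a nonlinear recursion that loses a power at each layer. None of these steps occurs below. Our only normal approximation is for a layer fed with the \emph{independent} rows of $\sigma(G\lay{\ell}(\chi))$, and no central limit theorem, bound for the Stein equation, or duality theorem is quoted.
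\end{remark}

The idea is to follow the whole layer through the quantity $n_\ell^{-1/2}\done(F\lay{\ell}(\chi),G\lay{\ell}(\chi))$, which obeys a linear recursion. This scheme is due to \citet{basteri}, who ran it in the Wasserstein-$2$ distance for Gaussian weights and suggested extending it to other laws; \citet{bgrs} split the error in a similar way. To allow arbitrary relative widths, the error created by a layer with $d$ outputs must grow no faster than $\sqrt d$. Our contribution is an elementary way to get this for general weights, with constants free of the spectrum. We prove a bound linear in $d$ for test functions with bounded Hessian, and take its square root by means of the regularization of \citet{lasry}, which costs nothing in the dimension.

\section{The proof}

We drop $\chi$ from the notation, so that $F\lay{\ell}$ and $G\lay{\ell}$ are $n_\ell\times s$ matrices. The $i$th row of a matrix $X$ is written $X_i$ and treated as a column vector. For centered, square integrable $X$ and $X'$ we use Zolotarev's distance of order two,
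\[
\dtwo(X,X'):=\sup_{h\in\mathcal H}\,\bigl|\E h(X)-\E h(X')\bigr|,
\]
where $\mathcal H$ is the set of smooth functions whose Hessian has operator norm at most $1$ everywhere. Lemma~\ref{lem:smooth} below shows that $\done\leq2\sqrt{\dtwo}$ in every dimension.

Take $G\lay{\ell}$ independent of $W\lay{\ell}$. By \eqref{eq:net} and the triangle inequality,
\begin{equation}\label{eq:split}
\done\bigl(F\lay{\ell+1},G\lay{\ell+1}\bigr)\leq\done\bigl(W\lay{\ell}\sigma(F\lay{\ell}),W\lay{\ell}\sigma(G\lay{\ell})\bigr)+\done\bigl(W\lay{\ell}\sigma(G\lay{\ell}),G\lay{\ell+1}\bigr).
\end{equation}
We bound the two terms in turn. In both cases, $W$ denotes a $d\times m$ matrix of independent centered entries with $\E W_{ik}^2=c_2/m>0$ and $\E|W_{ik}|^3\leq c_3m^{-3/2}$. Expanding the square shows that
\begin{equation}\label{eq:iso}
\E\norm{Wu}^2=\frac{c_2d}{m}\,\norm{u}^2,\qquad u\in\R^{m\times s}.
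\end{equation}

\subsection{Error inherited from the previous layer}

\begin{lemma}\label{lem:old}
If $X,X'\in\R^{m\times s}$ are integrable and independent of $W$, then
\[
\done\bigl(W\sigma(X),W\sigma(X')\bigr)\leq\Lip\sqrt{c_2d/m}\;\done(X,X').
\]
\end{lemma}

\begin{proof}
Let $\zeta$ be $1$-Lipschitz and put $\eta(u)=\E\zeta(W\sigma(u))$. By Cauchy--Schwarz and \eqref{eq:iso},
\[
|\eta(u)-\eta(v)|\leq\E\norm{W(\sigma(u)-\sigma(v))}\leq\Lip\sqrt{c_2d/m}\;\norm{u-v}.
\]
By independence, $\E\zeta(W\sigma(X))-\E\zeta(W\sigma(X'))=\E\eta(X)-\E\eta(X')$, and the claim follows.
\end{proof}

\subsection{Error created by one layer}

For the second term of \eqref{eq:split} we rotate one matrix into the other and integrate by parts. This is the interpolation form of Stein's method, in which it is standard to gain a derivative from the Gaussian part; see \citet{gotze} and \citet{meckes}. We use two facts from calculus.

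First, let $\xi$ be a centered real random variable with three moments, and let $f$ have a $B$-Lipschitz derivative. Then
\begin{equation}\label{eq:ibp}
\bigl|\E[\xi f(\xi)]-\E[\xi^2]\,\E f'(\xi)\bigr|\leq\tfrac32B\,\E|\xi|^3.
\end{equation}
Indeed, the difference equals $\E[\xi(f(\xi)-f(0)-\xi f'(0))]-\E[\xi^2]\,\E[f'(\xi)-f'(0)]$, and these two terms are bounded by $\frac12B\,\E|\xi|^3$ and $B\,\E[\xi^2]\,\E|\xi|\leq B\,\E|\xi|^3$. Such approximate integration by parts is familiar from \citet{kkp} and \citet{carmona}.

Second, let $N$ be a standard Gaussian vector and $\varphi$ a bounded measurable function. Differentiating the Gaussian density gives, for any fixed vector $y$,
\begin{equation}\label{eq:shift}
\Bigl|\frac{d}{dt}\E\varphi(N+ty)\Bigr|=\bigl|\E[\ip{y}{N}\,\varphi(N+ty)]\bigr|\leq\norm{y}\sup|\varphi|.
\end{equation}

\begin{lemma}\label{lem:new}
Let $H\in\R^{m\times s}$ be independent of $W$ and have i.i.d.\ rows, with $M:=(\E\norm{H_1}^4)^{1/4}<\infty$ and $\Sigma:=\E[H_1H_1^\top]$. Let $G\in\R^{d\times s}$ have i.i.d.\ $N(0,c_2\Sigma)$ rows. Then
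\[
\dtwo(WH,G)\leq dM^2\min\Bigl\{c_2,\;2c_3\sqrt{\frac{s}{c_2m}}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Replacing $(W,H,c_3)$ by $(c_2^{-1/2}W,\,c_2^{1/2}H,\,c_2^{-3/2}c_3)$, we may assume that $c_2=1$. Then $c_3\geq1$ by Jensen's inequality. Fix $h\in\mathcal H$. The matrices $WH$ and $G$ are centered, with $\E\norm{WH}^2=\E\norm{G}^2\leq dM^2$. So the first bound follows from $|h(u)-h(0)-\ip{\nabla h(0)}{u}|\leq\norm{u}^2/2$.

For the second bound, write $G_i=\Sigma^{1/2}Z_i$, where $Z\in\R^{d\times s}$ is standard Gaussian and independent of $(W,H)$. Since $\E\ip{v}{H_k}^2=0$ for $v\in\ker\Sigma$, the row $H_k$ lies almost surely in the range of $\Sigma$. Hence $H_k=\Sigma^{1/2}Y_k$ for a unique $Y_k$ in that range, and $\E\norm{Y_k}^2=\operatorname{rank}\Sigma\leq s$.

For $0\leq\theta\leq\pi/2$, put $U=WH\cos\theta+G\sin\theta$ and $\psi(\theta)=\E h(U)$. We must bound $|\psi(\pi/2)-\psi(0)|$. Let $\nabla_ih\in\R^s$ and $\nabla_i^2h\in\R^{s\times s}$ be the gradient and Hessian in the $i$th row. As $\nabla h$ grows at most linearly, we may differentiate under the expectation to get, for $0<\theta<\pi/2$,
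\begin{equation}\label{eq:deriv}
\psi'(\theta)=\sum_{i=1}^d\Bigl(\cos\theta\;\E\ip{G_i}{\nabla_ih(U)}-\sin\theta\sum_{k=1}^m\E\bigl[W_{ik}\ip{H_k}{\nabla_ih(U)}\bigr]\Bigr).
\end{equation}
Gaussian integration by parts in $Z_i$ gives
\begin{equation}\label{eq:gauss}
\E\ip{G_i}{\nabla_ih(U)}=\sin\theta\;\E\ip{\Sigma}{\nabla_i^2h(U)}.
\end{equation}

To treat the term with $W_{ik}$, condition on $H$ and on all the other weights. Regard $U$ as a function of $w=W_{ik}$ and $Z$, let $\E_Z$ denote the average over $Z$, and set
\[
f(w)=\E_Z\ip{H_k}{\nabla_ih(U)},\qquad\text{so that}\qquad f'(w)=\cos\theta\;\E_Z\ip{H_kH_k^\top}{\nabla_i^2h(U)}.
\]
The last inner product is at most $\norm{H_k}^2$ in absolute value. Moreover, $w$ and $Z_i$ enter $U$ only through
\[
wH_k\cos\theta+G_i\sin\theta=\sin\theta\;\Sigma^{1/2}\bigl(Z_i+wY_k\cot\theta\bigr).
\]
By \eqref{eq:shift}, therefore, $f'$ is Lipschitz with constant $\norm{H_k}^2\norm{Y_k}\cos\theta\cot\theta$. Apply \eqref{eq:ibp} with $\xi=W_{ik}$ and remove the conditioning. Since $\E[\norm{H_k}^2\norm{Y_k}]\leq M^2\sqrt s$ by Cauchy--Schwarz, we obtain
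\begin{equation}\label{eq:weight}
\Bigl|\E\bigl[W_{ik}\ip{H_k}{\nabla_ih(U)}\bigr]-\frac{\cos\theta}{m}\,\E\ip{H_kH_k^\top}{\nabla_i^2h(U)}\Bigr|\leq\frac{3c_3M^2\sqrt s}{2m^{3/2}}\cdot\frac{\cos^2\theta}{\sin\theta}.
\end{equation}

Let $\widehat\Sigma=m^{-1}\sum_kH_kH_k^\top$. This is an average of i.i.d.\ matrices with mean $\Sigma$, so $\E\norm{\widehat\Sigma-\Sigma}^2\leq M^4/m$. Also $\norm{\nabla_i^2h}\leq\sqrt s$, as this $s\times s$ matrix has operator norm at most $1$. Inserting \eqref{eq:gauss} and \eqref{eq:weight} into \eqref{eq:deriv} now yields
\begin{align*}
|\psi'(\theta)|&\leq\sin\theta\cos\theta\sum_{i=1}^d\E\bigl|\ip{\Sigma-\widehat\Sigma}{\nabla_i^2h(U)}\bigr|+\tfrac32c_3\,dM^2\sqrt{s/m}\,\cos^2\theta\\
&\leq dM^2\sqrt{s/m}\,\bigl(\sin\theta\cos\theta+\tfrac32c_3\cos^2\theta\bigr).
\end{align*}
The integral of the last bracket over $(0,\pi/2)$ is $\frac12+\frac{3\pi}{8}c_3\leq2c_3$.
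\end{proof}

\begin{corollary}\label{cor:new}
In the setting of Lemma~\ref{lem:new}, there is a constant $A$, depending only on $s$ and $c_3$, such that
\[
\done(WH,G)\leq AM\sqrt d\,\min\bigl\{m^{-1/6},(c_2m)^{-1/4}\bigr\}.
\]
\end{corollary}

\begin{proof}
Put $b=2c_3\sqrt{s/(c_2m)}$. Then $\min\{c_2,b\}$ is at most $b$, and also at most $(c_2b^2)^{1/3}=(4sc_3^2/m)^{1/3}$. Now combine Lemmas~\ref{lem:new} and~\ref{lem:smooth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $e_\ell=n_\ell^{-1/2}\done(F\lay{\ell},G\lay{\ell})$, so that $e_1=0$, and set $M_\ell=(\E\norm{\sigma(G_1\lay{\ell})}^4)^{1/4}$. The rows of $G\lay{\ell}$ are i.i.d., by hypothesis for $\ell=1$ and by definition for $\ell\geq2$. In \eqref{eq:split}, apply Lemma~\ref{lem:old} to the first term and Corollary~\ref{cor:new}, with $H=\sigma(G\lay{\ell})$, to the second. The covariances match by \eqref{eq:cov}. Dividing by $\sqrt{n_{\ell+1}}$ gives
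\begin{equation}\label{eq:rec}
e_{\ell+1}\leq\Lip\,(c_w\lay{\ell})^{1/2}\,e_\ell+A_\ell M_\ell\min\bigl\{n_\ell^{-1/6},(c_w\lay{\ell}n_\ell)^{-1/4}\bigr\},
\end{equation}
where $A_\ell$ depends only on $s$ and $c_3\lay{\ell}$.

It remains to bound $M_\ell$. We have $\norm{\sigma(u)}\leq\sqrt s\,|\sigma(0)|+\Lip\norm{u}$ on $\R^s$, and $\E\norm{X}^4\leq3(\E\norm{X}^2)^2$ for a centered Gaussian vector $X$. So Minkowski's inequality and \eqref{eq:cov} give
\[
M_1\leq\sqrt s\,|\sigma(0)|+\Lip\,(c_4\lay{0})^{1/4}\sum_{a=1}^s\norm{x_a}_1,\qquad
M_{\ell+1}\leq\sqrt s\,|\sigma(0)|+3^{1/4}\,\Lip\,(c_w\lay{\ell})^{1/2}M_\ell.
\]
Since $c_w\lay{\ell}\leq(c_3\lay{\ell})^{2/3}$ for $\ell\geq1$, both $\Lip(c_w\lay{\ell})^{1/2}$ and $A_\ell M_\ell$ are bounded in terms of the parameters listed in the theorem. Iterating \eqref{eq:rec} over $\ell=1,\dots,L-1$ proves \eqref{eq:main}.
\end{proof}

\subsection{A dimension-free smoothing result}

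The last lemma is a weak form of the inequality $W_2^2\leq4\dtwo$. That inequality is due to \citet{rio} on the line and to \citet{bb} in all dimensions, and the latter authors also proposed combining it with Stein's method. The form we need has a direct proof by the inf-sup convolution of \citet{lasry}; see also \citet{bernard}.

\begin{lemma}\label{lem:smooth}
For centered, square integrable random vectors $X,X'$ in a Euclidean space,
\[
\done(X,X')\leq2\sqrt{\dtwo(X,X')}.
\]
\end{lemma}

\begin{proof}
Let $\zeta$ be $1$-Lipschitz, let $\lambda>0$, and define
\[
g(y)=\inf_z\bigl\{\zeta(z)+\lambda\norm{y-z}^2\bigr\},\qquad h(x)=\sup_y\bigl\{g(y)-2\lambda\norm{x-y}^2\bigr\}.
\]
Since $r-\lambda r^2\leq1/(4\lambda)$ for all $r$, we have $g\geq\zeta-1/(4\lambda)$. Choosing $y=x$ shows that $h\geq g$, and choosing $z=x$ shows that $h\leq\zeta$. Thus $\zeta-1/(4\lambda)\leq h\leq\zeta$.

The function $h(x)+2\lambda\norm{x}^2$ is a supremum of affine functions, so it is convex. Likewise $g(y)-\lambda\norm{y}^2$ is an infimum of affine functions, so it is concave. Therefore
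\[
h(x)-2\lambda\norm{x}^2=\sup_y\bigl\{g(y)-\lambda\norm{y}^2-\lambda\norm{y-2x}^2\bigr\}
\]
is concave, being the supremum over $y$ of a jointly concave function of $(x,y)$.

Let $h_\varepsilon$ be the convolution of $h$ with a smooth probability density supported in the ball of radius $\varepsilon$ about the origin. It is smooth and inherits the two convexity properties of $h$, so $h_\varepsilon/(4\lambda)\in\mathcal H$. Also $-\varepsilon\leq\zeta-h_\varepsilon\leq1/(4\lambda)+\varepsilon$. Hence
\[
\bigl|\E\zeta(X)-\E\zeta(X')\bigr|\leq\frac1{4\lambda}+2\varepsilon+4\lambda\,\dtwo(X,X').
\]
Let $\varepsilon\to0$ and take the infimum over $\lambda$.
\end{proof}

\end{document}
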